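\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\hz}{\hat{\mathbf{z}}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hS}{\hat{\mathcal{S}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator*{\argmin}{arg\,min}
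\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\spark}{spark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\subspark}{sub-spark}
\DeclareMathOperator{\subrank}{sub-rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{Why Can Deep Generative Models be Inverted?\\ Two Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aberdam, Simon and Elad gave two guarantees for inverting a $\relu$ generator with sparse hidden layers: the latent vector is unique, and a layered basis pursuit recovers it stably. Both were derived from imported results on sparse representations. We give direct proofs that import nothing. The uniqueness theorem follows, at full strength, from one kernel vector at one layer. The stability theorem follows from the observation that projecting a candidate onto the span of the true columns lowers the basis-pursuit objective. This removes the restricted problem, the subgradient certificate and the inverse Gram matrix of the standard argument. As printed, the stability theorem is false, which we show by two small examples. We prove it, with all its conclusions and constants, after making the two corrections that its original proof tacitly assumes.
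\end{abstract}

\section{Introduction}

A deep generative model $G$ maps a low-dimensional latent vector to a signal. To invert it is to recover $\vz$ from an observation
\[
    \vy = G(\vz)+\ve .
\]
Two questions arise. Does a clean signal determine its latent vector? And can a tractable algorithm approximate this vector in the presence of noise?

Aberdam, Simon and Elad \cite{ase} addressed both questions for non-random weights, using the sparsity that $\relu$ creates in the hidden layers. Their Theorem~1 gives uniqueness under spark conditions, by applying a lemma of Donoho and Elad \cite{de} to one layer after another. Their Theorem~2 concerns stability under coherence conditions, and applies Tropp's analysis of basis pursuit \cite{relax} in the same way. Nearly all the work behind the second theorem lies in that citation. Here we prove both guarantees from the definitions.

\paragraph{Main contributions:} First, we prove the uniqueness theorem exactly as stated in \cite{ase}, with no auxiliary lemma and no layer-by-layer induction. The original proof is already short, so this saving is modest. The larger saving concerns stability, where the whole appeal to \cite{relax} is replaced by a projection and a few inequalities. Finally, we show that the stability theorem cannot hold as printed. Its penalty has to be weighted by the column norms, and its coherence condition has to cover the rows that the algorithm actually retains. With the weighted penalty, the printed condition does suffice for one hidden layer, for small noise, and for clean signals.

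\subsection{Related Work}

\paragraph{Layer-wise inversion:} Our setting, theorems and algorithm come from \cite{ase}, and all references to that paper are to its arXiv version of June 2020. It builds on Lei et al.\ \cite{lei}, who read the active coordinates of a layer as linear equations for the preceding one. Puthawala et al.\ \cite{puthawala} characterize when a $\relu$ layer is injective on its entire domain, which is a stronger property than the one needed here.

\paragraph{Stability of basis pursuit:} Tropp's proof \cite{relax,corrigendum} solves the problem restricted to the true support and describes the solution through subgradients. It then certifies that this solution is globally optimal, using the exact recovery coefficient. Lastly, it bounds that coefficient and the inverse Gram matrix by the coherence. The consequence quoted in \cite{ase} is formulated in \cite[Theorem~1]{bee}. Constructing and certifying a candidate is also the method of Fuchs \cite{fuchs} and of Wainwright's primal-dual witness \cite{wainwright}, and it remains in use in recent work \cite{mp}. We construct no candidate and no certificate. We show instead that every vector with a wrong non-zero entry can be improved. We also estimate the $\ell_2$ error directly, bypassing the $\ell_\infty$ bound that is an intermediate step in \cite{ase}.

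\paragraph{Ideas that we borrow:} Counting the non-zeros in the difference of two solutions is the argument of \cite{de}. Bounding each entry of a kernel vector by the coherence times its $\ell_1$ norm is also classical \cite{de,gn}. The closest precedent for our projection step is Tropp's proof for \emph{noiseless} basis pursuit \cite{greed}, which re-expands a competing representation over the true columns and finds that its $\ell_1$ norm drops. What we add is that the drop is large enough to pay for the noise; we have not seen the noisy guarantee proved this way. Splitting the residual along the true span and its complement is standard \cite{relax,sh}, and our final estimate is the usual basic inequality for the Lasso (see, e.g., \cite{brt}).

\section{The Generative Model}

\subsection{Notations}

For an index set $\cS$, the vector $\vx^{\cS}$ and the matrix $\mW^{\cS}$ keep only the entries and the rows in $\cS$. We write $\norm{\vx}_0=\abs{\supp(\vx)}$. The quantity $\spark(\mW)$ is the least value of $\norm{\vd}_0$ over non-zero $\vd$ with $\mW\vd=\mathbf{0}$; either of the usual conventions may be taken when the kernel is trivial. The mutual coherence $\mu(\mW)$ is the largest absolute inner product between two distinct columns of $\mW$ after normalization. We set it to $0$ for a single non-zero column, and to $\infty$ if some column vanishes or there are no rows.

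\subsection{Problem Statement}

Given weights $\mW_i\in\R^{n_{i+1}\times n_i}$, with $n_{L+1}=n$, and an invertible activation $\phi$, the generator is
\begin{equation}\label{eq:model}
\begin{gathered}
    \vx_0=\vz,\qquad \vx_{i+1}=\relu(\mW_i\vx_i)\quad (0\le i<L),\\
    \vx_{L+1}=\mW_L\vx_L,\qquad G(\vz)=\phi(\vx_{L+1}).
\end{gathered}
\end{equation}
Put $\cS_i=\supp(\vx_i)$ for $1\le i\le L$, put $\cS_{L+1}=\{1,\dots,n\}$, and let $s_i=\abs{\cS_i}$. A non-zero output of $\relu$ equals its input, so
\begin{equation}\label{eq:linear}
    \vx_{i+1}^{\cS}=\mW_i^{\cS}\vx_i
    \qquad\text{for all } \cS\subseteq\cS_{i+1} \text{ and } 0\le i\le L .
\end{equation}
No other property of $\relu$ enters the proofs.

\section{Invertibility and Uniqueness}

We begin with clean signals. Since the active rows depend on the signal, the conditions of \cite{ase} take the worst case over row sets of a given size.

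\begin{definition}[$\subspark$ and $\subrank$ \cite{ase}]
For a matrix $\mW$ and a number of rows $s$, let
\[
    \subspark(\mW,s)=\min_{\abs{\cS}=s}\spark(\mW^{\cS}),\qquad
    \subrank(\mW,s)=\min_{\abs{\cS}=s}\rank(\mW^{\cS}).
\]
\end{definition}

\begin{theorem}[Uniqueness; Theorem 1 of \cite{ase}]\label{thm:unique}
Let $\vz^*$ be a latent vector whose layers $\vx_i^*$ in \eqref{eq:model} have cardinalities $s_i$ such that
\begin{enumerate}[label=(\roman*)]
    \item $s_L<\frac12\spark(\mW_L)$;
    \item $s_i<\frac12\subspark(\mW_i,s_{i+1})$ for $1\le i<L$;
    \item $n_0=\subrank(\mW_0,s_1)\le s_1$.
\end{enumerate}
Then no other solution of $G(\vz)=G(\vz^*)$ satisfies these conditions.
\end{theorem}

The proof, given in Appendix~\ref{app:unique}, looks only at the layer where two forward passes merge. It covers both readings of the conclusion: a competing solution can neither satisfy (i)--(iii) with its own cardinalities, nor have at most $s_i$ non-zeros in each layer $i$.

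\section{Pursuit Guarantees}

We turn to noisy signals. As in \cite{ase}, we assume that $\vy$ lies in the domain of $\phi^{-1}$ and that $\phi^{-1}$ is $\ell$-Lipschitz. The error bounds are strict, so we take $\epsilon>0$ and $s_i\ge1$. The case $\epsilon=0$ is treated in Corollary~\ref{cor:clean}.

\begin{algorithm}[H]
\caption{Layered Basis-Pursuit \cite{ase}, with a weighted penalty}\label{alg:bp}
\textbf{Input:} $\vy$, a noise bound $\epsilon$, and the cardinalities $s_1,\dots,s_L$.\\
\textbf{Initialization:} $\hx_{L+1}=\phi^{-1}(\vy)$, \ $\hS_{L+1}=\{1,\dots,n\}$, \ $\epsilon_{L+1}=\ell\epsilon$.\\
\textbf{General step:} For $i=L,\dots,1$:
\begin{enumerate}
    \item Let $\mM_i=\mW_i^{\hS_{i+1}}$. Let $\mD_i$ be the diagonal matrix of its column norms, and $m_i$ the smallest of these norms.
    \item $\hx_i=\argmin_{\vu}\ \frac12\norm{\hx_{i+1}^{\hS_{i+1}}-\mM_i\vu}_2^2+2\epsilon_{i+1}\norm{\mD_i\vu}_1$.
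    \item $\hS_i=\supp(\hx_i)$ and $\epsilon_i=(3+\sqrt{1.5})\sqrt{s_i}\,\epsilon_{i+1}/m_i$.
\end{enumerate}
\textbf{Final step:} With $\mM_0=\mW_0^{\hS_1}$, return $\hz=\argmin_{\vu}\norm{\hx_1^{\hS_1}-\mM_0\vu}_2$.
\end{algorithm}

\begin{theorem}[Stability; Theorem 2 of \cite{ase}, corrected]\label{thm:stable}
Run Algorithm~\ref{alg:bp} on $\vy=G(\vz)+\ve$, where $\norm{\ve}_2\le\epsilon$, and suppose that
\begin{equation}\label{eq:cond}
    s_i\,\mu(\mM_i)<\tfrac13 \qquad (1\le i\le L).
\end{equation}
Then, in every hidden layer,
\begin{itemize}
    \item $\hS_i\subseteq\cS_i$;
    \item the minimizer $\hx_i$ is unique;
    \item $\norm{\hx_i-\vx_i}_2<\epsilon_i$.
\end{itemize}
If moreover $\varphi=\lambda_{\min}(\mM_0^\top\mM_0)>0$, then
\begin{equation}\label{eq:latent}
    \norm{\hz-\vz}_2<\frac{\epsilon_1}{\sqrt{\varphi}}
    =\frac{\epsilon\ell}{\sqrt{\varphi}}\prod_{i=1}^L\frac{(3+\sqrt{1.5})\sqrt{s_i}}{m_i}.
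\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:stable}. Its idea is easiest to see for one layer with unit columns and noise level $\epsilon$. Suppose that a candidate has $\ell_1$ mass $q>0$ outside the true support, and project its signal onto the span of the true columns. The data term grows by at most $\epsilon q$, while the $\ell_1$ norm falls by more than $q/2$. With a penalty weight of $2\epsilon$, the objective decreases.

Theorem~\ref{thm:stable} differs from the printed statement in two places. The algorithm in \cite{ase} penalizes $\norm{\vu}_1$, although its proof normalizes the columns and therefore analyzes $\norm{\mD_i\vu}_1$. Also, the hypothesis in \cite{ase} is
\begin{equation}\label{eq:printed}
    s_i\max_{\abs{\cS}=s_{i+1}}\mu(\mW_i^{\cS})<\tfrac13\qquad(1\le i\le L),
\end{equation}
although its proof uses \eqref{eq:cond}. Condition \eqref{eq:printed} implies \eqref{eq:cond} when $\hS_{i+1}=\cS_{i+1}$, but need not do so once an active row has been lost. Section~\ref{sec:examples} shows that neither correction can be omitted. The next two corollaries, also proved in Appendix~\ref{app:stable}, give cases in which \eqref{eq:printed} is enough.

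\begin{corollary}[Small Noise]\label{cor:small}
Assume \eqref{eq:printed}, and let $\bar\epsilon_i$ be the values of $\epsilon_i$ computed with the true supports in place of the estimated ones. If, for $2\le i\le L$, every non-zero entry of $\vx_i$ is at least $\bar\epsilon_i$, then the conclusions of Theorem~\ref{thm:stable} hold. In particular, they hold for every $\epsilon>0$ when $L=1$, and for all sufficiently small $\epsilon>0$, depending on $\vz$, at any depth.
\end{corollary}

\begin{corollary}[Noiseless Case]\label{cor:clean}
Assume \eqref{eq:printed} and $\vy=G(\vz)$. In step 2, minimize $\norm{\mD_i\vu}_1$ subject to $\mM_i\vu=\hx_{i+1}^{\hS_{i+1}}$. Then $\hx_i=\vx_i$ in every layer, and $\hz=\vz$ if $\varphi>0$.
\end{corollary}

\section{Numerical Examples}\label{sec:examples}

Both examples satisfy the printed hypothesis \eqref{eq:printed} and can be checked by hand. In both, $\phi$ is the identity, the latent variable is a scalar $z$, and $\mW_0=(1,-1)^\top$.

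\subsection{Unnormalized Columns}

Take $L=1$, $\mW_1=3\mI_2$ and $z=1$, so that $\vx_1=(1,0)^\top$ and $\mu(\mW_1)=0$. Let $\vy=(3,\epsilon)^\top$. With the unweighted penalty, the second entry of $\hx_1$ minimizes $\frac12(\epsilon-3u)^2+2\epsilon\abs{u}$, and so equals $\epsilon/9$. Hence $\hS_1\not\subseteq\cS_1$, even though \eqref{eq:cond} holds as well.

\subsection{A Lost Row}

Take $L=2$, $\epsilon=0.01$, and
\[
    \mW_1=\begin{pmatrix}1&1\\ \epsilon&-3\\ -3&\epsilon\end{pmatrix},\qquad
    \mW_2=\mI_3,\qquad \vy=(1,0,0)^\top .
\]
The signals $G(1)=(1,\epsilon,0)^\top$ and $G(-1)=(1,0,\epsilon)^\top$ are both at distance $\epsilon$ from $\vy$, and both have $s_1=1$ and $s_2=2$. Each two-row submatrix of $\mW_1$ has coherence $(1-3\epsilon)/\sqrt{10(1+\epsilon^2)}$ or $6\epsilon/(9+\epsilon^2)$. Both values are below $1/3$, so \eqref{eq:printed} holds for $z=1$ and for $z=-1$.

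The algorithm finds $\hx_2=(0.98,0,0)^\top$, and hence $\mM_1=(1\ \ 1)$. The columns of $\mM_2$ and $\mM_1$ have unit norm, so the weights play no role. Every $\vu\ge\mathbf{0}$ with $u_1+u_2=0.98-2\epsilon_2>0$ minimizes the next objective, so uniqueness fails. Whichever minimizer is chosen, $\varphi\ge1$, and the right side of \eqref{eq:latent} is at most $(3+\sqrt{1.5})^2\sqrt2\,\epsilon<0.26$. No number is within $0.26$ of both $1$ and $-1$. Thus, under \eqref{eq:printed} alone, no estimator whatsoever achieves this bound.

\section{Conclusions}

Each guarantee of \cite{ase} rests on one elementary fact. Two forward passes can merge only through a kernel vector of the active rows, and this gives uniqueness. Projection onto the true columns saves more in penalty than it costs in fit, and this gives stability. The second fact must be applied to the rows that survive the preceding pursuit, which is why the coherence condition has to refer to those rows.

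\appendix

\section{Theorem \ref{thm:unique}: Proof}\label{app:unique}

\begin{proof}
Let $\vz\ne\vz^*$ generate the same signal, with layers $\vx_i$. The two passes differ at layer $0$ and, as $\phi$ is invertible, agree at layer $L+1$. So for some $i$ they differ at layer $i$ and agree at layer $i+1$. By \eqref{eq:linear}, $\vx_i-\vx_i^*$ is a non-zero kernel vector of $\mW_i^{\cS_{i+1}}$, where $\cS_{i+1}$ is common to both passes. Condition (iii) excludes $i=0$. By the definition of the spark,
\[
    \norm{\vx_i}_0+s_i\ \ge\ \norm{\vx_i-\vx_i^*}_0\ \ge\ \subspark(\mW_i,s_{i+1}),
\]
where for $i=L$ the right side is $\spark(\mW_L)$. By (i) or (ii), $s_i$ is less than half of the right side. Hence $\norm{\vx_i}_0$ is more than half of it, and $\vz$ violates that same condition.
\end{proof}

\section{Theorem \ref{thm:stable}: Proof}\label{app:stable}

We first treat one layer with normalized columns.

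\begin{lemma}[One Layer]\label{lem:one}
Let $\mA$ have unit columns $\va_j$ and coherence $\mu$. Let $\vx$ have support $\cS$ of size $s$, with $s\mu<1/3$. Let $\vb=\mA\vx+\ve$, where $\norm{\ve}_2\le\epsilon$ and $\epsilon>0$. Then
\[
    F(\vu)=\tfrac12\norm{\vb-\mA\vu}_2^2+2\epsilon\norm{\vu}_1
\]
has a unique minimizer $\hx$. It is supported in $\cS$, and $\norm{\hx-\vx}_2<(3\sqrt{s}+\sqrt{1.5})\,\epsilon$.
\end{lemma}

\begin{proof}
Minimizers exist because $F$ is continuous and coercive.

\emph{Support.} Let $\vu$ be any vector with $q=\sum_{j\notin\cS}\abs{u_j}>0$. Let $\mP$ be the orthogonal projection onto the span of $\{\va_j\}_{j\in\cS}$, choose $\vv$ supported in $\cS$ with $\mA\vv=\mP\mA\vu$, and put $\vd=\vu-\vv$. Then
\[
    \mA\vd=(\mI-\mP)\sum_{j\notin\cS}u_j\va_j
\]
has norm at most $q$ and is orthogonal to every $\va_j$ with $j\in\cS$. For such $j$, the equation $\va_j^\top\mA\vd=0$ gives $\abs{d_j}\le\mu\norm{\vd}_1$. Summing over $\cS$, we see that $p=\sum_{j\in\cS}\abs{d_j}$ obeys $p\le s\mu(p+q)<(p+q)/3$, that is, $p<q/2$. Therefore
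\begin{equation}\label{eq:drop}
    \norm{\vu}_1-\norm{\vv}_1\ \ge\ q-p\ >\ q/2 .
\end{equation}
Next, $\vb-\mA\vv=\ve+\mA(\vx-\vv)$, and the last term is orthogonal to $\mA\vd$. Hence
\[
    \tfrac12\norm{\vb-\mA\vu}_2^2-\tfrac12\norm{\vb-\mA\vv}_2^2
    =\tfrac12\norm{\mA\vd}_2^2-\ve^\top\mA\vd\ \ge\ -\epsilon q .
\]
Adding $2\epsilon$ times \eqref{eq:drop} gives $F(\vu)>F(\vv)$. So every minimizer is supported in $\cS$.

\emph{Uniqueness.} Every $\vh\ne\mathbf{0}$ supported in $\cS$ has $\norm{\vh}_1\le\sqrt{s}\,\norm{\vh}_2$, and thus
\begin{equation}\label{eq:lower}
    \norm{\mA\vh}_2^2\ \ge\ \norm{\vh}_2^2-\mu\norm{\vh}_1^2\ >\ \tfrac23\norm{\vh}_2^2 .
\end{equation}
So $F$ is strictly convex on the vectors supported in $\cS$, and its minimizer $\hx$ is unique.

\emph{Error.} Let $\vh=\hx-\vx$, which is supported in $\cS$ and may be assumed non-zero. For $t>0$,
\[
    0\le\frac{F(\hx-t\vh)-F(\hx)}{t}
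    \le(\ve-\mA\vh)^\top\mA\vh+\frac t2\norm{\mA\vh}_2^2+2\epsilon\norm{\vh}_1 .
\]
Let $t\to0$. Since \eqref{eq:lower} gives $\norm{\vh}_1\le\sqrt{1.5\,s}\,\norm{\mA\vh}_2$, we obtain
\[
    \norm{\mA\vh}_2^2\le\ve^\top\mA\vh+2\epsilon\norm{\vh}_1
    \le\big(1+2\sqrt{1.5\,s}\big)\,\epsilon\,\norm{\mA\vh}_2 .
\]
By \eqref{eq:lower} again, $\norm{\vh}_2<\sqrt{1.5}\,\norm{\mA\vh}_2\le(\sqrt{1.5}+3\sqrt{s})\,\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
We descend through the layers, as in \cite{ase}. Suppose that $\hS_{i+1}\subseteq\cS_{i+1}$ and $\norm{\hx_{i+1}-\vx_{i+1}}_2\le\epsilon_{i+1}$. This holds for $i=L$ because $\phi^{-1}$ is $\ell$-Lipschitz. By \eqref{eq:linear},
\begin{equation}\label{eq:data}
    \hx_{i+1}^{\hS_{i+1}}=\mM_i\vx_i+(\hx_{i+1}-\vx_{i+1})^{\hS_{i+1}} .
\end{equation}
For $i\ge1$, the change of variable $\vu\mapsto\mD_i\vu$ turns step 2 into the problem of Lemma~\ref{lem:one}, with matrix $\mM_i\mD_i^{-1}$, true vector $\mD_i\vx_i$ and noise bound $\epsilon_{i+1}$. The lemma applies by \eqref{eq:cond}. So $\hx_i$ is unique, $\hS_i\subseteq\cS_i$, and
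\[
    m_i\norm{\hx_i-\vx_i}_2\le\norm{\mD_i(\hx_i-\vx_i)}_2
    <(3\sqrt{s_i}+\sqrt{1.5})\,\epsilon_{i+1}\le m_i\epsilon_i .
\]
This completes the induction. For $i=0$, least squares makes $\mM_0(\hz-\vz)$ the orthogonal projection of the last term in \eqref{eq:data} onto the range of $\mM_0$. Hence $\sqrt{\varphi}\,\norm{\hz-\vz}_2\le\norm{\mM_0(\hz-\vz)}_2<\epsilon_1$, which is \eqref{eq:latent}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:small}]
Suppose that $\hS_j=\cS_j$ for all $j>i$, as is the case for $i=L$. Then $\epsilon_i=\bar\epsilon_i$, and \eqref{eq:printed} gives \eqref{eq:cond} in layers $i,\dots,L$. The induction above therefore reaches layer $i$, and yields $\hS_i\subseteq\cS_i$ and $\norm{\hx_i-\vx_i}_2<\bar\epsilon_i$. If $i\ge2$, no non-zero entry of $\vx_i$ can then be estimated as zero, so $\hS_i=\cS_i$. Thus \eqref{eq:cond} holds in every layer. The last claim follows because the condition on the entries is empty for $L=1$, and each $\bar\epsilon_i$ is proportional to $\epsilon$.
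\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clean}]
In the notation of Lemma~\ref{lem:one}, let $\mA\vu=\mA\vx$ with $\vu\ne\vx$. Inequalities \eqref{eq:drop} and \eqref{eq:lower} do not involve the noise. By \eqref{eq:lower}, $\vu$ is not supported in $\cS$. Since $\mP\mA\vu=\mA\vx$, we may take $\vv=\vx$ in \eqref{eq:drop}, which gives $\norm{\vu}_1>\norm{\vx}_1$. Applying this for $i=L,\dots,1$, with the same change of variable, yields $\hx_i=\vx_i$. No active row is lost along the way, so \eqref{eq:printed} supplies the coherence bound at each step. Finally, $\mM_0\vz=\hx_1^{\hS_1}$, and $\mM_0$ is injective when $\varphi>0$.
\end{proof}

\end{document}
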